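\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\mb}{\boldsymbol}
\newcommand{\mc}{\mathcal}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\mathrm e}
\newcommand{\im}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\poly}{poly}

\title{Convolutional Phase Retrieval with a Deterministic Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
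\maketitle

\begin{abstract}
Convolutional phase retrieval asks for a signal $\mb x\in\C^n$, given the entrywise magnitude of its cyclic convolution with a known kernel $\mb a\in\C^m$. The existing guarantee for gradient descent draws the kernel at random, treats one signal at a time, and needs more than $n^2$ samples for signals with a sharp spectral peak. We construct an explicit kernel of length $m=n\exp(O(\sqrt{\log n}\log\log n))=n^{1+o(1)}$ that works for all signals. With this kernel, spectrally initialized gradient descent converges linearly, noise is amplified by at most a numerical constant, and a smooth loss has no spurious second-order critical points. The same conclusions hold for $n^{o(1)}$ explicit coded diffraction masks. They follow from one property of the kernel: for every $\mb x$, the entries of $\mb a\circledast\mb x$ have a nearly Gaussian empirical distribution. The construction combines quadratic chirps, list recovery of folded Reed--Solomon codes, and a transfer from finite vector spaces to cyclic groups.
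\end{abstract}

\section{Introduction}

Let $\mb a\in\C^m$ be a known kernel and $\mb x\in\C^n$ an unknown signal, padded with zeros to length $m$. In \emph{convolutional phase retrieval} one observes
\begin{align}\label{eqn:model}
\mb y=|\mb a\circledast\mb x|=|\mb A\mb x|,
\end{align}
possibly with noise, and seeks $\mb x$ up to a global phase. Here $\circledast$ is cyclic convolution and $\mb A=(a_{k-j})\in\C^{m\times n}$, with indices taken modulo $m$. The model describes, for example, a receiver that estimates a channel from the envelope of its response to a pilot sequence.

Qu, Zhang, Eldar and Wright \cite{QZEW} analyzed \eqref{eqn:model} for an i.i.d.\ complex Gaussian kernel. They proved that gradient descent recovers a fixed $\mb x$ with high probability once
\begin{align*}
m\ \gtrsim\ \frac{\|\mb C_{\mb x}\|^2}{\|\mb x\|^2}\,n\poly\log n,
\end{align*}
where $\mb C_{\mb x}$ is the circulant matrix generated by $\mb x$. The first factor equals $n$ for a pure tone. Their motivation was that a convolution is easier to implement than an i.i.d.\ matrix, and their model uses $m$ random variables instead of $mn$.

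A pilot sequence or an optical element, however, is fixed once and must then serve every signal. We know of no efficient way to certify that a randomly drawn kernel of nearly linear length does so. This raises the question of whether randomness is needed at all. We show that it is not.

\begin{framed}
\centering
There is an explicit kernel of length $m=n^{1+o(1)}$ with which gradient descent recovers \emph{every} $\mb x\in\C^n$, at a linear rate and with noise amplification independent of $n$.
\end{framed}

The natural approach to such a statement is to match moments of the Gaussian model, using designs or character sums. This cannot work below $m\asymp n^2$, as we explain in Section~\ref{sec:sketch}. We match distributions instead. Our kernel is a deterministic substitute for white noise: whichever filter of length $n$ is applied to it, the histogram of the output is close to Gaussian in the quadratic Wasserstein distance. The filter may be chosen with full knowledge of the kernel.

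\subsection{Comparison with literature}

\paragraph{Random measurements.}
For i.i.d.\ Gaussian measurements, spectral initialization followed by local search succeeds with $O(n)$ samples \cite{CC,ZZLC,WGE,Wal}, and several losses have a benign global landscape \cite{SQW,CHLW}. The most studied structured model is that of coded diffraction patterns with random masks \cite{CLS,GKK2}. Huang and Li \cite{HL} recently showed that PhaseLift recovers a fixed signal from $O(\log n)$ such masks, and they ask for a guarantee that is uniform in the signal. Cai, Jin, Wu and Xia \cite{CJWX} proved stability up to a factor $\log^2n$ and a benign overparameterized landscape, again for a fixed signal. We use more masks than these papers. In exchange, our masks are deterministic, they work for all signals, and the stability constant does not depend on $n$.

\paragraph{Deterministic measurements.}
Projective designs allow linear inversion with at least $n^2$ measurements \cite{BBCE}, and sampling from designs partially derandomizes PhaseLift \cite{GKK1}. There are also explicit frames, masks and short filters with linear or nearly linear sample size \cite{BH,PYB,JEH,IVW}. Their guarantees either restrict the signal, for instance by asking that certain entries not vanish, or have constants that deteriorate with $n$. Bandeira, Chen and Mixon \cite{BCM} obtain uniqueness for all signals from $O(\log n)$ masks, without a dimension-free stability bound. To our knowledge, no explicit convolution or coded diffraction design with $O(n^{2-c})$ measurements was known to have a dimension-free stability constant, for any $c>0$.

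\paragraph{Explicit embeddings.}
The work closest in technique is Indyk's explicit embedding of $\ell_2^n$ into $\ell_1$ \cite{Ind}, together with its adaptation to quantum uncertainty relations by Fawzi, Hayden and Sen \cite{FHS}. From them we take the plan of alternating an uncertainty principle with a hashing step. Indyk's target dimension $n2^{(\log\log n)^{O(1)}}$ is smaller than ours. His map, though, is a product of many layers of changes of basis and rearrangements of coordinates, which the model \eqref{eqn:model} cannot implement. Our contribution is to carry out the plan within a single convolution.

We also use the folded Reed--Solomon list recovery bound of \cite{GR,GUV} and a thin-set argument of Ajtai, Iwaniec, Koml\'os, Pintz and Szemer\'edi \cite{AIKPS}. Both are reproved in Appendix~\ref{app:tools} in the form we need. Our notion of spreading is a variant of the one in \cite{GLR}. For random matrices with independent rows, uniform control of empirical marginals in Wasserstein distance has been used by Bartl and Mendelson \cite{BM}.

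\subsection{Notations and Organization}

\paragraph{Basic notations.}
We assume $n\ge3$ and write $[n]=\{0,\dots,n-1\}$ and $\e(t)=\exp(2\pi\im t)$. We set $\sgn u=u/|u|$ for $u\ne0$ and $\sgn0=1$. Scalar functions act entrywise on vectors, $\odot$ is the entrywise product, and $\|\cdot\|$ is the Euclidean or operator norm. The solution set is $\mc X=\{\e(t)\mb x:t\in\mathbb R\}$. The letters $C,c$ denote positive numerical constants that may change from line to line.

The Wasserstein distance $W_2(\mu,\mu')$ is the minimum of $(\E\|\mb\xi-\mb\xi'\|^2)^{1/2}$ over couplings of $\mb\xi\sim\mu$ and $\mb\xi'\sim\mu'$. We write $\mc N$ for the standard complex Gaussian law on $\C^2$.

\paragraph{Filters on finite groups.}
Expectations over finite sets are uniform averages, and the \emph{density} of a subset is its relative size. For a function $u$ on a finite abelian group $G$, put $\|u\|_G^2=\E_{t\in G}|u(t)|^2$. The characters form an orthonormal basis, and $\widehat u$ denotes the coefficients of $u$ in this basis. A \emph{filter} is a convolution operator on $G$. It multiplies $\widehat u$ by a function called its \emph{symbol}. The filter is \emph{all-pass} if it is unitary, that is, if its symbol has modulus one. A \emph{bank} is a finite indexed family of filters.

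\paragraph{Organization.}
Section~\ref{sec:alg} describes the kernel and the algorithm. Section~\ref{sec:main} states the results and outlines the argument, and Section~\ref{sec:discuss} lists open problems. The proofs are in Section~\ref{sec:proofs}, with elementary tools in Appendix~\ref{app:tools}.

\section{Nonconvex Optimization with a Deterministic Kernel}\label{sec:alg}

\subsection{Form of the kernel}

We construct $L=n^{o(1)}$ functions $\beta_1,\dots,\beta_L$ on $\Z_n$. Each is the product of a quadratic phase in the digits of $\omega/n$ and a trigonometric polynomial with $n^{o(1)}$ terms; the formula is \eqref{eqn:symbol}. They define blocks $\mb a_\iota\in\C^n$ by
\begin{align}\label{eqn:blocks}
a_\iota(k)=\frac1{\sqrt n}\sum_{\omega\in[n]}\beta_\iota(\omega)\,\e(\omega k/n).
\end{align}
With $M=\lfloor m/(nL)\rfloor$, the kernel is
\begin{align}\label{eqn:kernel}
\mb a=\big(\underbrace{\mb a_1,\dots,\mb a_1}_{M-1},\mb 0_n,\ \dots,\ \underbrace{\mb a_L,\dots,\mb a_L}_{M-1},\mb 0_n,\ \mb 0_{m-MnL}\big).
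\end{align}
The same functions can be used as coded diffraction masks. In that model $m=nL$ and
\begin{align}\label{eqn:cdp}
(\mb A\mb x)_{\iota,k}=\sum_{\omega\in[n]}\beta_\iota(\omega)\,x_\omega\,\e(-\omega k/n).
\end{align}

\subsection{Initialization and gradient descent}

We use the method of \cite{QZEW} with two changes. The gradient step has unit weights, as in \cite{ZZLC}. The spectral step has a bounded weight, in the spirit of the truncation in \cite{CC}; we take $\zeta(t)=1-\exp(-t^2)$.

\begin{framed}
\noindent\textbf{Algorithm 1.} Input: $\mb y\in\mathbb R^m$.
\begin{enumerate}
\item Let $\lambda_0=\|\mb y\|/\sqrt m$ and $\mb Y=\frac1m\mb A^*\diag\big(\zeta(\mb y/\lambda_0)\big)\mb A$.
\item Let $\mb z^{(0)}$ be a leading eigenvector of $\mb Y$ with norm $\lambda_0$.
\item For $r\ge0$, let $\mb z^{(r+1)}=\mb z^{(r)}-\frac1m\mb A^*\big(\mb A\mb z^{(r)}-\mb y\odot\sgn(\mb A\mb z^{(r)})\big)$.
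\end{enumerate}
\end{framed}

Step 3 is generalized gradient descent on $\frac1{2m}\|\mb y-|\mb A\mb z|\|^2$. To discuss global geometry we use a smooth loss, the Poisson loss with an offset:
\begin{align}\label{eqn:loss}
f(\mb z)=\frac1m\sum_{k}\Big[\,|(\mb A\mb z)_k|^2-2y_k^2\log\big(|(\mb A\mb z)_k|^2+y_k^2\big)\Big].
\end{align}
The logarithmic term is omitted when $y_k=0$. Smoothing a loss by such an offset follows the perturbed amplitude and quotient intensity models of \cite{CHLW}.

\section{Main Result and Sketch of Analysis}\label{sec:main}

\subsection{Main Result}

\begin{theorem}[Main Result]\label{thm:main}
There are numerical constants $C_0,c_0>0$ and a deterministic procedure with the following property. Given $n$ and any
\begin{align*}
m\ \ge\ C_0\,n\exp\big(C_0\sqrt{\log n}\,\log\log n\big),
\end{align*}
the procedure uses $O(m\log m)$ arithmetic operations and returns a kernel $\mb a\in\C^m$ such that the following hold for every nonzero $\mb x\in\C^n$.
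\begin{enumerate}
\item[(i)] \emph{Recovery.} If $\mb y\in\mathbb R^m$ has noise level $\nu=\|\mb y-|\mb A\mb x|\|/\sqrt m\le c_0\|\mb x\|$, then Algorithm 1 satisfies
\begin{align*}
\dist(\mb z^{(r)},\mc X)\le(3/4)^r\|\mb x\|+8\nu\qquad\text{for all }r\ge0.
\end{align*}
\item[(ii)] \emph{Stability.} For all $\mb z\in\C^n$,
\begin{align*}
\frac{c_0}2\dist(\mb z,\mc X)\le\frac1{\sqrt m}\big\||\mb A\mb z|-|\mb A\mb x|\big\|\le2\dist(\mb z,\mc X).
\end{align*}
\item[(iii)] \emph{Global geometry.} If $\mb y=|\mb A\mb x|$, then the points of $\mc X$ minimize the loss \eqref{eqn:loss}, and the Hessian has a negative eigenvalue at every other critical point.
\end{enumerate}
The same three statements hold for the coded diffraction matrix \eqref{eqn:cdp}, with an explicit family of at most $C_0\exp(C_0\sqrt{\log n}\log\log n)$ masks.
\end{theorem}

The proof uses only the following property of $\mb A$.

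\begin{definition}\label{def:gauss}
A matrix $\mb A\in\C^{m\times n}$ is \emph{$\eps$-Gaussian} if, for every orthonormal pair $\mb x,\mb w\in\C^n$, the empirical distribution of the $m$ points $((\mb A\mb x)_k,(\mb A\mb w)_k)\in\C^2$ is within $W_2$-distance $\eps$ of $\mc N$.
\end{definition}

\begin{theorem}[Explicit Gaussian Kernels]\label{thm:kernel}
Let $\eps\in(0,1)$, and put $\Lambda=\exp\big(C_1(\sqrt{\log n}\log\log n+\eps^{-5})\big)$ for a large numerical constant $C_1$. There are explicit $\beta_1,\dots,\beta_L$ with $L\le\Lambda$ such that the matrix \eqref{eqn:cdp} is $\eps$-Gaussian. For every $m\ge n\Lambda$, the convolution matrix of the kernel \eqref{eqn:kernel} is also $\eps$-Gaussian, and this kernel can be computed in $O(m\log m)$ arithmetic operations.
\end{theorem}

\paragraph{Remark.}
Theorem~\ref{thm:main} has no failure probability and no dependence on $\|\mb C_{\mb x}\|$. One iteration costs $O(m\log m)$ operations. The proof shows that $\mb Y$ has a constant spectral gap, so Step 2 takes $O(\log n)$ power iterations from a random vector; trying the $n$ coordinate vectors instead makes it deterministic.

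We may take $\eps=1/\log\log n$ in Theorem~\ref{thm:kernel} without changing the form of the bound. For large $n$, the procedure therefore does not need to know the numerical threshold on $\eps$ that Theorem~\ref{thm:main} requires. Changing the entries of $\mb a$ by at most $\eps/\sqrt n$ increases the distance in Definition~\ref{def:gauss} by at most $\sqrt2\eps$, so logarithmic precision suffices.

Finally, an $\eps$-Gaussian matrix satisfies
\begin{align*}
\Big|\frac1m\|\mb A\mb x\|_1-\frac{\sqrt\pi}2\|\mb x\|\Big|\le\eps\|\mb x\|\qquad\text{for all }\mb x\in\C^n.
\end{align*}
Theorem~\ref{thm:kernel} thus gives an explicit Toeplitz matrix that embeds $\ell_2^n$ into $\ell_1^{n^{1+o(1)}}$ with distortion $1+o(1)$.

\subsection{A Sketch of the Analysis}\label{sec:sketch}

\paragraph{Why not moments?}
Suppose $\|\mb A\|_F^2\ge mn/2$ and $\frac1m\|\mb A\mb x\|_4^4\le C\|\mb x\|^4$ for all $\mb x$. Taking $\mb x$ to be the conjugate of the longest row gives $m\ge n^2/(4C)$. So every kernel of nearly linear length has inputs whose outputs contain large spikes. What can be shown is that the spikes carry little energy.

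\begin{definition}\label{def:spread}
A bank $(U_i)_{i\in I}$ of all-pass filters on $G$ is \emph{$(\rho,\delta)$-spreading} if
\begin{align*}
\E_{i\in I,\,t\in G}\ \one_S(i,t)\,|U_iu(t)|^2\le\delta\|u\|_G^2
\end{align*}
for every $u:G\to\C$ and every $S\subseteq I\times G$ of density at most $\rho$.
\end{definition}

The main task is to build such a bank on $\Z_n$, with $|I|$ and $1/\rho$ both of size $n^{o(1)}$.

\paragraph{Hashing without permuting.}
We first work on $G=\F_q^d$. A bank of $q$ chirps spreads any input over roughly $|G|^{1/2}$ points. This is as far as pairwise incoherence goes in general \cite{BW}. Next we use $q-1$ linear maps $\pi_w:G\to\F_q^s$ with $s\approx d/2$. List recovery shows that, for most $w$, the energy is then well distributed among the fibres of $\pi_w$.

It remains to spread the energy inside each fibre, which is the same problem in about half the dimension. The fibres are the cosets of a subgroup. Applying one filter inside every fibre is therefore again a convolution on $G$. The hash $\pi_w$ is never applied to the signal: it only selects the subgroup that supports the next filter. Hence the whole recursion collapses to a single filter, whose symbol is a quadratic phase.

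\paragraph{From vectors to integers.}
The group $\Z_n$ may have no nontrivial proper subgroups, and base-$q$ digits do not respect addition. In terms of digits, however, a character of $\Z_n$ is a character of $\F_q^d$ times a slowly varying factor. We split the frequencies into $d^d$ classes, so that on each class this factor costs only a numerical constant. The recursion costs $q^{O(\log d)}d^{O(d)}$ and the transfer costs $d^{O(d)}$. Since we need $q^d\ge n$, these balance at $d\approx\sqrt{\log n}$.

\paragraph{From spread to Gaussian.}
Once the output energy is essentially bounded by $n^{o(1)}$, its averages along short arithmetic progressions are nearly constant. We follow each filter by sparse filters supported on such progressions. Their taps run through a small sample space, chosen so that each output is approximately Gaussian with variance equal to this local average. The recovery guarantees then reduce to computations with two Gaussian variables.

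\section{Discussion and Future Work}\label{sec:discuss}

A fixed, explicit convolution of length $n^{1+o(1)}$ supports the same kinds of guarantees as an i.i.d.\ Gaussian matrix. Several questions remain.

\paragraph{Tightening sample complexity.}
The exponent of $n$ in Theorem~\ref{thm:main} is optimal, but the overhead exceeds every power of $\log n$. For one signal with a flat spectrum, the bound of \cite{QZEW} for a random kernel is asymptotically smaller than ours. The term $\sqrt{\log n}$ arises because the transfer to $\Z_n$ favors few digits, while the hash family favors a small base. A hash family native to $\Z_n$ might avoid this tradeoff.

\paragraph{Practical kernels.}
Our constants are very large and we have not optimized them. The result is asymptotic, and we report no experiments. It would be valuable to know whether a classical pilot sequence, such as one built from multiplicative characters, keeps the energy of all spikes small at nearly linear length.

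\paragraph{Other nonlinear measurements.}
Theorem~\ref{thm:kernel} does not refer to the magnitude. It controls the average of any Lipschitz function of two filter outputs, uniformly over filters of bounded norm. It may therefore be useful for channel estimation with saturating or quantizing receivers.

\section{Proofs of Technical Results}\label{sec:proofs}

Sections~\ref{sec:field}--\ref{sec:assemble} prove Theorem~\ref{thm:kernel}. Sections~\ref{sec:init}--\ref{sec:final} deduce Theorem~\ref{thm:main}.

\subsection{Spreading on a Finite Vector Space}\label{sec:field}

The characters of $\F_q^r$ are $t\mapsto\e(t\cdot\xi/q)$, for $\xi\in\F_q^r$. We identify $\F_q^r$ with the polynomials $t(X)$ of degree less than $r$, by their coefficients. Let $\gamma$ be the least generator of $\F_q^\times$. For $1\le s\le r<q$ and $w\in\F_q^\times$, define
\begin{align}\label{eqn:hash}
\pi_w(t)=\big(t(w),t(\gamma w),\dots,t(\gamma^{s-1}w)\big),\qquad P_w(X)=\prod_{l\in[s]}(X-\gamma^lw).
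\end{align}
The evaluation points are distinct. Thus $\pi_w$ maps $\F_q^r$ onto $\F_q^s$, and its kernel is $\{t'P_w:t'\in\F_q^{r-s}\}$.

\begin{proposition}\label{prop:field}
Let $d\ge3$, let $q>d$ be prime, and let $\eta\in(0,1]$. Put $\kappa=\eta/(4d^2)$ and $\ell=\lceil\log_2d\rceil$. There is an explicit bank of at most $q^{2\ell}$ all-pass filters on $\F_q^d$ that is
\begin{align*}
\big(\kappa^{2d}q^{-\ell-3},\ \ell(\eta+2q^{-1/2})\big)\text{-spreading}.
\end{align*}
Each symbol has the form $\e(\mc Q(\xi)/q)$ for a quadratic form $\mc Q$.
\end{proposition}

\begin{proof}
We recurse on the dimension $r\le d$. For $r=2$, the bank consisting of the identity is $(q^{-3},0)$-spreading, because a set of that density is empty.

\emph{The recursive step.} Let $r\ge3$, $G=\F_q^r$, $s=\lfloor(r-1)/2\rfloor$ and $r'=r-s$. Suppose $(V_j)_{j\in J}$ is $(\rho',\delta')$-spreading on $\F_q^{r'}$, where $V_j$ is convolution with $v_j$. Define filters on $G$ by
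\begin{align*}
V_{j,w}u(t)=\sum_{t'\in\F_q^{r'}}v_j(t')\,u(t-t'P_w).
\end{align*}
Parametrize a fibre of $\pi_w$ by $t'\mapsto t_0+t'P_w$. On that fibre, $V_{j,w}$ acts as $V_j$. So $V_{j,w}$ preserves the energy of every fibre, and in particular it is all-pass. Let $Q_\lambda$ be the chirp with symbol $\e(\lambda\,\xi\cdot\xi/q)$. The new bank is
\begin{align*}
U_{\lambda,w,j}=V_{j,w}Q_\lambda,\qquad(\lambda,w,j)\in\F_q\times\F_q^\times\times J.
\end{align*}
We claim that it is $(\rho'\kappa^{s+1}/q,\ \delta'+\eta+2q^{-1/2})$-spreading.

Let $S$ have density at most $\rho'\kappa^{s+1}/q$, and let $\|u\|_G=1$. For each $\lambda$, call a pair $(w,z)\in\F_q^\times\times\F_q^s$ \emph{heavy} if the set
\begin{align*}
\{(j,t)\in J\times\pi_w^{-1}(z):(\lambda,w,j,t)\in S\}
\end{align*}
has density greater than $\rho'$ in $J\times\pi_w^{-1}(z)$. Let $H_\lambda$ be the set of heavy pairs. The slice of $S$ at $\lambda$ has density at most $\rho'\kappa^{s+1}$. By Markov's inequality, $H_\lambda$ has density at most $\kappa^{s+1}$. Lemma~\ref{lem:list} now shows that
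\begin{align*}
E_\lambda=\big\{t\in G:\ \mathbb P_w[(w,\pi_w(t))\in H_\lambda]>\eta\big\}
\end{align*}
has at most $q^s\le q^{(r-1)/2}$ elements.

We split $\E\,\one_S|U_{\lambda,w,j}u|^2$ according to fibres. On a fibre that is not heavy, apply the spreading property of $(V_j)$ to the restriction of $Q_\lambda u$. These fibres contribute at most $\delta'\E_\lambda\|Q_\lambda u\|_G^2=\delta'$ in total. On a heavy fibre, bound $\one_S$ by one and use preservation of energy. These fibres contribute at most
\begin{align*}
\E_{\lambda,t}\ \mathbb P_w[(w,\pi_w(t))\in H_\lambda]\,|Q_\lambda u(t)|^2
\le\eta+\E_\lambda\|\one_{E_\lambda}Q_\lambda u\|_G^2\le\eta+2q^{-1/2},
\end{align*}
by Lemma~\ref{lem:chirp}. This proves the claim.

\emph{Parameters.} Since $r'-2=\lfloor(r-2)/2\rfloor$, at most $\ell$ steps lead from dimension $d$ to dimension $2$. Each step multiplies the size of the bank by less than $q^2$. The exponents $s+1\le2s$ sum to at most $2d$. Finally, the symbol of $V_{j,w}$ is the symbol of $V_j$ composed with the transpose of the linear map $t'\mapsto t'P_w$. By induction, all symbols are quadratic phases.
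\end{proof}

\subsection{Transfer to the Cyclic Group}\label{sec:transfer}

Suppose $n\le q^d$. For $\omega\in[n]$ and $l\in[d]$, write
\begin{align}\label{eqn:digits}
q\Big\{\frac{q^l\omega}n\Big\}=\xi_l(\omega)+\frac{c_l(\omega)+\theta_l(\omega)}d,\qquad \xi_l\in[q],\quad c_l\in[d],\quad\theta_l\in[0,1),
\end{align}
where $\{\cdot\}$ is the fractional part. The vector $\xi(\omega)$ lists the first $d$ digits of $\omega/n$ in base $q$. The points $\omega/n$ are at least $q^{-d}$ apart, so $\omega\mapsto\xi(\omega)$ is injective.

\begin{proposition}\label{prop:transfer}
Let $(U_i)_{i\in I}$ be $(\rho,\delta)$-spreading on $\F_q^d$, with symbols $\sigma_i$. For $b\in\Z_d^d$, let $\widetilde U_{i,b}$ be the all-pass filter on $\Z_n$ with symbol
\begin{align*}
\omega\mapsto\sigma_i(\xi(\omega))\,\e\big(b\cdot c(\omega)/d\big).
\end{align*}
Then $(\widetilde U_{i,b})$ is $\big(\rho/(2d^d),\,K\delta\big)$-spreading, where $K=2\exp(4\pi)$.
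\end{proposition}

\begin{proof}
Let $S\subseteq I\times\Z_d^d\times\Z_n$ have density at most $\rho/(2d^d)$. Its projection $S'$ to $I\times\Z_n$ has density at most $\rho/2$. Write $u=\sum_cu_c$, where $u_c$ collects the frequencies with $c(\omega)=c$. Then $\widetilde U_{i,b}u=\sum_c\e(b\cdot c/d)\,\widetilde U_{i,0}u_c$. Bounding $\one_S$ by $\one_{S'}$ and averaging over $b$ gives
\begin{align}\label{eqn:classes}
\E_{i,b,k}\,\one_S\,|\widetilde U_{i,b}u(k)|^2\le\sum_c\E_{i,k}\,\one_{S'}\,|\widetilde U_{i,0}u_c(k)|^2.
\end{align}

Identify $\F_q^d$ with $[q]^d$ as a set, and put $k(t)=\sum_lt_lq^l\bmod n$. Every residue has $\lfloor q^d/n\rfloor$ or $\lceil q^d/n\rceil$ preimages. Hence, for any $F\ge0$ on $\Z_n$,
\begin{align}\label{eqn:cover}
\tfrac12\E_kF(k)\le\E_tF(k(t))\le2\E_kF(k).
\end{align}
In particular, $S''=\{(i,t):(i,k(t))\in S'\}$ has density at most $\rho$.

By \eqref{eqn:digits}, for $t\in[q]^d$ and a frequency $\omega$ in class $c$,
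\begin{align*}
\e\Big(\frac{\omega k(t)}n\Big)=\e\Big(\frac{t\cdot\xi(\omega)}q\Big)\,\e\Big(\frac{t\cdot c}{qd}\Big)\,\e\Big(\frac{t\cdot\theta(\omega)}{qd}\Big).
\end{align*}
The middle factor is common to the whole class. We separate the variables in the last factor by a Taylor expansion, as in nonuniform Fourier transforms \cite{AD}:
\begin{align*}
\e\Big(\frac{t\cdot\theta}{qd}\Big)=\sum_{\alpha\in\Z_{\ge0}^d}\frac{(2\pi\im/d)^{|\alpha|}}{\alpha!}\,(t/q)^\alpha\,\theta^\alpha.
\end{align*}
Define functions on $\F_q^d$ by
\begin{align*}
v_{c,\alpha}(t)=\sum_{\omega:\,c(\omega)=c}\widehat u(\omega)\,\theta(\omega)^\alpha\,\e\big(t\cdot\xi(\omega)/q\big).
\end{align*}
Injectivity of $\xi$ and Parseval's identity give $\|v_{c,\alpha}\|_{\F_q^d}\le\|u_c\|_{\Z_n}$. Since $0\le(t/q)^\alpha\le1$, we also have
\begin{align*}
|\widetilde U_{i,0}u_c(k(t))|\le\sum_\alpha\frac{(2\pi/d)^{|\alpha|}}{\alpha!}\,|U_iv_{c,\alpha}(t)|.
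\end{align*}
The coefficients on the right sum to $\exp(2\pi)$. Apply \eqref{eqn:cover}, Minkowski's inequality, and the spreading property with the set $S''$. This yields
\begin{align*}
\E_{i,k}\,\one_{S'}|\widetilde U_{i,0}u_c(k)|^2\le2\,\E_{i,t}\,\one_{S''}|\widetilde U_{i,0}u_c(k(t))|^2\le K\delta\|u_c\|_{\Z_n}^2.
\end{align*}
Summing over $c$ in \eqref{eqn:classes} completes the proof.
\end{proof}

\begin{corollary}\label{cor:cyclic}
Let $\delta\in(0,1/2)$ and $d=2+\lceil\sqrt{\log n}\,\rceil$. There is an explicit $(\rho,\delta)$-spreading bank $(\widetilde U_i)_{i\in I}$ on $\Z_n$ with $\max\{|I|,1/\rho\}\le(d/\delta)^{Cd}$.
\end{corollary}

\begin{proof}
Take $\eta=\delta/(3Kd)$, and let $q$ be the least prime that is at least $\max\{n^{1/d},\eta^{-2}\}$. Then $q>d$, $q^d\ge n$ and $K\ell(\eta+2q^{-1/2})\le\delta$. Bertrand's postulate gives $\log q\le C(d+\log(d/\delta))$. So each of $q^\ell$, $\kappa^{-d}$ and $d^d$ is at most $(d/\delta)^{Cd}$. Now combine Propositions~\ref{prop:field} and~\ref{prop:transfer}.
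\end{proof}

\subsection{From Spreading to Gaussian Outputs}\label{sec:gauss}

Fix $\delta\in(0,1/2)$, and take the bank $(\widetilde U_i)$ and the value $\rho$ from Corollary~\ref{cor:cyclic}. We need three more ingredients.
\begin{itemize}
\item Let $\mc G$ and $R$ be the list of steps and the progression length from Lemma~\ref{lem:progression}, with $\tau=\delta^2\rho$.
\item Let $T=\lceil\delta^{-2}\rceil$, and let $p$ be the least prime with $p\ge RT$; note that $p\ge5$. For a polynomial $\psi$ of degree at most three over $\F_p$, put $\phi_{l,j}=\e(\psi(lR+j)/p)$ for $l\in[T]$ and $j\in[R]$. When $\psi$ is uniform, these phases are four-wise independent and uniform on the $p$th roots of unity.
\item Let $\mc H$ be the discretized Gaussian from Lemma~\ref{lem:quantize}, with accuracy $\delta$.
\end{itemize}
For each index $\iota=(i,g,\psi,\mb h)$, with $g\in\mc G$ and $\mb h\in\mc H^T$, define the filter
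\begin{align}\label{eqn:bank}
B_\iota u(k)=\frac1{\sqrt T}\sum_{l\in[T]}h_lZ_l,\qquad Z_l=\frac1{\sqrt R}\sum_{j\in[R]}\phi_{l,j}\,\widetilde U_iu(k-jg).
\end{align}
If $\mc Q$ and $b$ are the quadratic form and the vector that determine $\widetilde U_i$, then $B_\iota$ has symbol
\begin{align}\label{eqn:symbol}
\beta_\iota(\omega)=\e\Big(\frac{\mc Q(\xi(\omega))}q+\frac{b\cdot c(\omega)}d\Big)\cdot\frac1{\sqrt{RT}}\sum_{l\in[T]}\sum_{j\in[R]}h_l\,\e\Big(\frac{\psi(lR+j)}p-\frac{jg\omega}n\Big).
\end{align}
The bank contains every index $\iota$. Probability below only means averaging over this finite list. Its size is
\begin{align}\label{eqn:size}
L=|I|\,|\mc G|\,p^4\,|\mc H|^T\le(d/\delta)^{Cd}\exp\big(C\delta^{-2}\log(1/\delta)\big).
\end{align}
The terms of the double sum in \eqref{eqn:symbol} are orthogonal as functions of $\psi$, and $\E|h_l|^2\le1$. Therefore
\begin{align}\label{eqn:tight}
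\E_\iota|\beta_\iota(\omega)|^2\le1\qquad\text{for every }\omega.
\end{align}

\begin{proposition}\label{prop:bank}
Let $u_1,u_2$ be orthonormal with respect to $\|\cdot\|_{\Z_n}$. For uniform $(\iota,k)$, the law of $(B_\iota u_1(k),B_\iota u_2(k))$ is within $W_2$-distance $C\sqrt\delta$ of $\mc N$.
\end{proposition}

\begin{proof}
\emph{Local energy.} Consider first a single $u$ with $\|u\|_{\Z_n}=1$. Put
\begin{align*}
F_i=|\widetilde U_iu|^2,\qquad V=\E_{j\in[R]}F_i(k-jg).
\end{align*}
Each $F_i$ has mean one. So $\E V=1$, and the set $S=\{(i,k):F_i(k)>1/\rho\}$ has density at most $\rho$. Let $F_i'(k)=F_i(k)\one_{S^c}(i,k)$. Spreading gives $\E_{i,k}(F_i-F_i')\le\delta$. Also $\|F_i'\|_{\Z_n}^2\le1/\rho$. By Lemma~\ref{lem:progression} and the Cauchy--Schwarz inequality,
\begin{align*}
\E_{i,g,k}|V-1|\le2\delta+\E_{i,g,k}\big|\E_jF_i'(k-jg)-\E_{k'}F_i'(k')\big|\le2\delta+\sqrt{\tau/\rho}=3\delta.
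\end{align*}

\emph{Conditional variance.} Fix $(i,g,k)$ and write $s_j=\widetilde U_iu(k-jg)$. Then
\begin{align*}
\frac1T\sum_l|Z_l|^2-V=\frac1{RT}\sum_l\sum_{j\ne j'}\phi_{l,j}\overline{\phi_{l,j'}}\,s_j\overline{s_{j'}}.
\end{align*}
The products $\phi_{l,j}\overline{\phi_{l,j'}}$ with $j\ne j'$ are orthonormal functions of $\psi$. This follows from four-wise independence and $\E\phi_{l,j}=\E\phi_{l,j}^2=0$. So the right side has second moment at most $V^2/T$. Averaging over $(i,g,k)$ gives
\begin{align}\label{eqn:variance}
\E\Big|\frac1T\sum_l|Z_l|^2-1\Big|\le3\delta+T^{-1/2}\le4\delta.
\end{align}

\emph{Coupling.} Now apply \eqref{eqn:bank} to the pair $(u_1,u_2)$. This gives vectors $\mb Z_l\in\C^2$. Put $\mb\Sigma=\frac1T\sum_l\mb Z_l\mb Z_l^*$, so that $\E\operatorname{tr}\mb\Sigma=2$. For a unit vector $\mb v\in\C^2$, the function $\overline{v_1}u_1+\overline{v_2}u_2$ has norm one. Thus \eqref{eqn:variance} gives $\E|\mb v^*(\mb\Sigma-\mb I)\mb v|\le4\delta$. Four fixed choices of $\mb v$ determine a Hermitian $2\times2$ matrix, so $\E\|\mb\Sigma-\mb I\|\le C\delta$.

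Couple each $h_l$ with a standard complex Gaussian $h_l'$ as in Lemma~\ref{lem:quantize}. Take these pairs independent of one another and of $(i,g,\psi,k)$. The differences $h_l-h_l'$ are centered, so
\begin{align*}
\E\Big\|\frac1{\sqrt T}\sum_l(h_l-h_l')\mb Z_l\Big\|^2\le\delta\,\E\operatorname{tr}\mb\Sigma=2\delta.
\end{align*}
Given the $\mb Z_l$, the vector $T^{-1/2}\sum_lh_l'\mb Z_l$ is a circular complex Gaussian with covariance $\mb\Sigma$. It therefore has the law of $\mb\Sigma^{1/2}\mb\xi$, with $\mb\xi\sim\mc N$ independent of $\mb\Sigma$. Since $(\sqrt s-1)^2\le|s-1|$ for $s\ge0$,
\begin{align*}
\E\|\mb\Sigma^{1/2}\mb\xi-\mb\xi\|^2=\E\|\mb\Sigma^{1/2}-\mb I\|_F^2\le2\,\E\|\mb\Sigma-\mb I\|\le C\delta.
\end{align*}
The triangle inequality for $W_2$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:kernel}}\label{sec:assemble}

Choose $\delta=c\eps^2$ so that the distance in Proposition~\ref{prop:bank} is at most $\eps/2$. We have $d\log(1/\eps)\le d\log d+1/\eps$. Hence \eqref{eqn:size} gives
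\begin{align*}
\log L\le C\big(\sqrt{\log n}\log\log n+\eps^{-5}\big).
\end{align*}

\emph{Coded diffraction.} Given $\mb x$, let $u$ be the function on $\Z_n$ with $\widehat u=\mb x$. This correspondence preserves inner products, and \eqref{eqn:cdp} reads $(\mb A\mb x)_{\iota,k}=B_\iota u(-k)$. Proposition~\ref{prop:bank} shows that $\mb A$ is $\eps$-Gaussian.

\emph{Convolution.} Now let $u=\sqrt n\,\mb x$, which also preserves inner products. By \eqref{eqn:blocks}, the cyclic convolution of $\mb a_\iota$ and $\mb x$ modulo $n$ is $B_\iota u$.

The kernel \eqref{eqn:kernel} has $L$ frames of length $Mn$. Each frame ends in $n$ zeros, so different frames do not interact. Split the output on frame $\iota$ into $M$ blocks of length $n$. The middle $M-2$ blocks each equal $B_\iota u$. The first and last blocks together form the linear convolution $\mb a_\iota*\mb x$. The outputs after the last frame vanish. Call a row \emph{exceptional} if it is not in a middle block. There are at most $3nL$ exceptional rows.

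To bound their energy, let $D(\theta)=\sum_{k\in[n]}\e(k\theta)$. The usual estimate for the Dirichlet kernel gives $\sum_\omega|D(\omega/n-\theta)|\le Cn\log n$ for all real $\theta$. By \eqref{eqn:blocks}, \eqref{eqn:tight} and Minkowski's inequality,
\begin{align*}
\E_\iota\Big|\sum_{k\in[n]}a_\iota(k)\e(-k\theta)\Big|^2=\frac1n\,\E_\iota\Big|\sum_\omega\beta_\iota(\omega)D(\omega/n-\theta)\Big|^2\le Cn\log^2n.
\end{align*}
Parseval's identity on the circle then yields $\sum_\iota\|\mb a_\iota*\mb x\|^2\le CnL\log^2n\,\|\mb x\|^2$.

For an orthonormal pair $\mb x,\mb w$, the empirical distribution $\mu$ in Definition~\ref{def:gauss} is a mixture of two laws. One is the law in Proposition~\ref{prop:bank}, and the other comes from the exceptional rows. Couple the first optimally with $\mc N$ and the second independently. This gives
\begin{align*}
W_2^2(\mu,\mc N)\le\frac{\eps^2}4+\frac{CnL\log^2n}m.
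\end{align*}
If $C_1$ is large and $m\ge n\Lambda$, then $M\ge3$ and the right side is at most $\eps^2$.

\emph{Cost.} The primes, the generator $\gamma$, the quadratic forms and the taps can be listed in time polynomial in $L$. This is $O(m)$ when $C_1$ is large. For each $\iota$, the first factor of \eqref{eqn:symbol} takes $O(d^2)=O(\log n)$ operations per frequency. The second factor and the block \eqref{eqn:blocks} take one fast Fourier transform each. The total is $O(m\log m)$. \qed

\subsection{Spectral Initialization}\label{sec:init}

From now on $\mb A$ is any $\eps$-Gaussian matrix. By scaling we assume $\|\mb x\|=1$. Definition~\ref{def:gauss} implies $|\|\mb A\mb w\|/\sqrt m-1|\le\eps$ for every unit vector $\mb w$. Hence
\begin{align}\label{eqn:isometry}
\|\mb A\|\le(1+\eps)\sqrt m,\qquad\Big\|\mb I-\frac1m\mb A^*\mb A\Big\|\le3\eps.
\end{align}

\begin{proposition}\label{prop:init}
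For every $r_0>0$ there is $\eps_1>0$, depending only on $r_0$, such that $\eps,\nu\le\eps_1$ implies $\dist(\mb z^{(0)},\mc X)\le r_0$.
\end{proposition}

\begin{proof}
Let $\mb u=\mb A\mb x$ and $\mb Y_0=\frac1m\mb A^*\diag(\zeta(|\mb u|))\mb A$. Up to a phase, any unit vector can be written as $\mb h=\alpha\mb x+\beta\mb w$, with $\alpha,\beta\ge0$ and a unit vector $\mb w\perp\mb x$. With $\mb v=\mb A\mb w$,
\begin{align*}
\mb h^*\mb Y_0\mb h=\frac1m\sum_k\zeta(|u_k|)\big(\alpha^2|u_k|^2+\beta^2|v_k|^2+2\alpha\beta\,\Re(\overline{u_k}v_k)\big).
\end{align*}
Under $\mc N$, the functions $\zeta(|u|)|u|^2$, $\zeta(|u|)|v|^2$ and $\zeta(|u|)\Re(\overline uv)$ have means $3/4$, $1/2$ and $0$. By Lemma~\ref{lem:test}(b), $\|\mb Y_0-\frac12\mb I-\frac14\mb x\mb x^*\|\to0$ as $\eps\to0$, uniformly in $\mb A$, $\mb x$ and the dimensions.

Next, $|\lambda_0-1|\le\eps+\nu$, and so $\|\mb y/\lambda_0-|\mb u|\|/\sqrt m\le\eps+2\nu$. The function $\zeta$ is $1$-Lipschitz and takes values in $[0,1]$. Also $|(\mb A\mb h)_k|^2\le|u_k|^2+|v_k|^2$. For any $B>0$, therefore,
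\begin{align*}
|\mb h^*(\mb Y-\mb Y_0)\mb h|\le B(\eps+2\nu)+\frac1m\sum_k(|u_k|^2+|v_k|^2)\,\one_{|u_k|^2+|v_k|^2>B}.
\end{align*}
Choose $B$ large, and then choose $\eps$ and $\nu$ small. By Lemma~\ref{lem:test}(b), the right side becomes uniformly small. So $\mb Y$ is as close as we wish to $\frac12\mb I+\frac14\mb x\mb x^*$.

If the operator norm of their difference is $\Delta$, comparing Rayleigh quotients shows that a unit leading eigenvector $\mb h$ of $\mb Y$ satisfies $|\mb x^*\mb h|^2\ge1-8\Delta$. Together with the bound on $|\lambda_0-1|$, this proves the claim.
\end{proof}

\subsection{Iterative Contraction}

The decomposition of the phase error used here is due to Waldspurger \cite{Wal}, and it was applied to gradient descent in \cite{QZEW}.

\begin{proposition}\label{prop:contract}
There are numerical constants $r_0\in(0,1/100]$ and $\eps_2>0$ with the following property. If $\eps\le\eps_2$ and $\dist(\mb z,\mc X)\le r_0$, then one gradient step from $\mb z$ gives a point $\mb z^+$ with
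\begin{align*}
\dist(\mb z^+,\mc X)\le\tfrac34\dist(\mb z,\mc X)+2\nu.
\end{align*}
\end{proposition}

\begin{proof}
For $\eta\in(0,1)$, define
\begin{align*}
F_\eta(u,v)=\frac{|\Im(v\,\overline{\sgn u})|}{1-\eta}+2|v|\,\one_{|u|\le\eta|v|}.
\end{align*}
For $0\le t\le\eta^2$, we claim that
\begin{align}\label{eqn:phase}
\big||u|\sgn(u+tv)-u\big|\le t\,F_\eta(u,v).
\end{align}
The left side is always at most $2t|v|$, by the triangle inequality. This handles the case $|u|\le\eta|v|$. Otherwise $|tv/u|<\eta$. The argument $\vartheta$ of $1+tv/u$ then satisfies $|\vartheta|\le|\tan\vartheta|\le t|\Im(v/u)|/(1-\eta)$, and the left side is at most $|u||\vartheta|$. This proves \eqref{eqn:phase}.

The mean of $F_\eta^2$ under $\mc N$ tends to $1/2$ as $\eta\to0$. Fix $\eta$ so that this mean is below $0.72^2$. By Lemma~\ref{lem:test}(b), we can choose $\eps_2\le10^{-3}$ so that the mean of $F_\eta^2$ is at most $0.73^2$ under every law within $\eps_2$ of $\mc N$. Put $r_0=\min\{\eta^2/2,1/100\}$.

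Let $D=\dist(\mb z,\mc X)\le r_0$. After rotating $\mb x$ by a phase, write $\mb z=\alpha\mb x+\beta\mb w$, with $\alpha,\beta\ge0$ and a unit vector $\mb w\perp\mb x$. Then $D^2=(\alpha-1)^2+\beta^2$, so $t=\beta/\alpha\le D/0.99\le\eta^2$. We have
\begin{align*}
\mb z^+-\mb x=\Big(\mb I-\frac1m\mb A^*\mb A\Big)(\mb z-\mb x)+\frac1m\mb A^*\big(\mb y\odot\sgn(\mb A\mb z)-\mb A\mb x\big),
\end{align*}
and $\sgn(\mb A\mb z)=\sgn(\mb A\mb x+t\mb A\mb w)$. By \eqref{eqn:isometry} and \eqref{eqn:phase},
\begin{align*}
\|\mb z^+-\mb x\|\le3\eps D+(1+\eps)(0.73\,t+\nu)\le\tfrac34D+2\nu,
\end{align*}
as required.
\end{proof}

\subsection{Global Geometry}

\begin{proposition}\label{prop:landscape}
There is a numerical constant $\eps_3>0$ with the following property. If $\eps\le\eps_3$ and $\mb y=|\mb A\mb x|$, then every critical point of \eqref{eqn:loss} with positive semidefinite Hessian lies in $\mc X$.
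\end{proposition}

\begin{proof}
\emph{Optimality conditions.} Consider one term of \eqref{eqn:loss}, and write $s=(\mb A\mb z)_k$ and $u=(\mb A\mb x)_k$. Put
\begin{align*}
\chi=\chi(s,u)=\frac{|s|^2-|u|^2}{|s|^2+|u|^2},\qquad\text{with }\chi=1\text{ if }u=0.
\end{align*}
When $s$ moves in a direction $h\in\C$, the first and second derivatives of this term are
\begin{align*}
2\chi\,\Re(\overline sh)\qquad\text{and}\qquad2\chi|h|^2+\frac{8|u|^2\,\Re(\overline sh)^2}{(|s|^2+|u|^2)^2},
\end{align*}
where the fraction is omitted if $u=0$. The second derivatives in the directions $h$ and $\im h$ add up to $2(1+2\chi-\chi^2)|h|^2$.

Let $\mb z$ be a critical point with positive semidefinite Hessian. Write $\mb z=\alpha\mb x+\beta\mb w$ as before, with $\alpha,\beta\ge0$. Let $(u,v)=((\mb A\mb x)_k,(\mb A\mb w)_k)$ for a uniform $k$, so that $s=\alpha u+\beta v$. The gradient along $\mb x$ and $\mb w$ vanishes, and the Hessian along $\mb x$ and $\im\mb x$ is nonnegative. Therefore
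\begin{align}
&\E\,\chi\,\Re(\overline su)=\E\,\chi\,\Re(\overline sv)=\E\,\chi|s|^2=0,\label{eqn:first}\\
&\E\,(1+2\chi-\chi^2)|u|^2\ge0.\label{eqn:second}
\end{align}
In particular $\E|s|^2=\E(1-\chi)|s|^2\le2\E|u|^2$. So $\|\mb z\|\le2$ when $\eps$ is small.

Suppose the proposition is false. Then there is a sequence of instances with $\eps_j\to0$ and such critical points outside the solution set. Pass to a subsequence along which $(\alpha_j,\beta_j)\to(\alpha,\beta)$ and Lemma~\ref{lem:test}(a) applies. Thus $(u_j,v_j)\to(u,v)\sim\mc N$ almost surely, with a square-integrable bound. The function $\chi$ is bounded, and it is continuous where $u\ne0$. So \eqref{eqn:first} and \eqref{eqn:second} hold in the limit. We now show that $(\alpha,\beta)=(1,0)$.

\emph{The case $\alpha,\beta>0$.} Put $N=\alpha^2+\beta^2$. The density of $(s,u)$ is proportional to
\begin{align*}
\exp\big(-[\,|s|^2+N|u|^2-2\alpha\Re(\overline su)\,]/\beta^2\big).
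\end{align*}
Use polar coordinates $|s|=r$ and $|u|=r'$, and pair the point $(r,r')$ with $(r',r)$. This shows that $\E\,\chi\,\Re(\overline su)$ is a positive multiple of
\begin{align*}
\iint_{r>r'>0}\chi(r,r')\,J(rr')\Big[\exp\Big(-\frac{r^2+Nr'^2}{\beta^2}\Big)-\exp\Big(-\frac{r'^2+Nr^2}{\beta^2}\Big)\Big]\,dr\,dr',
\end{align*}
where $J(t)=t^2\int_0^{2\pi}\cos\vartheta\,\exp(2\alpha t\cos\vartheta/\beta^2)\,d\vartheta>0$. The bracket has the sign of $N-1$, so \eqref{eqn:first} forces $N=1$. Then $s$ and $u$ are exchangeable, and $2\E\,\chi|s|^2=\E\,\chi\cdot(|s|^2-|u|^2)>0$. This contradicts \eqref{eqn:first}.

\emph{The case $\alpha=0$.} Here $\chi=\chi_\beta:=\chi(\beta v,u)$, which is almost surely strictly increasing in $\beta\ge0$. The variables $|u|^2$ and $|v|^2$ are independent standard exponentials. So $\chi_1$ is uniform on $[-1,1]$ and independent of their sum, which has mean $2$.

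If $\beta\ge1$, then
\begin{align*}
\E\,\chi_\beta|v|^2\ge\E\,\chi_1|v|^2=\E\,\chi_1(1+\chi_1)=\tfrac13,
\end{align*}
contradicting \eqref{eqn:first}. If $\beta<1$, we use that $1+2\chi-\chi^2$ is strictly increasing on $[-1,1]$. This gives
\begin{align*}
\E(1+2\chi_\beta-\chi_\beta^2)|u|^2<\E(1+2\chi_1-\chi_1^2)(1-\chi_1)=1-3\E\chi_1^2=0,
\end{align*}
contradicting \eqref{eqn:second}.

\emph{The case $\alpha>0$, $\beta=0$.} Here $\chi=(\alpha^2-1)/(\alpha^2+1)$, so \eqref{eqn:first} gives $\alpha=1$.

\emph{No critical points near $\mc X$.} We have shown that $D_j=((\alpha_j-1)^2+\beta_j^2)^{1/2}$ tends to zero. By assumption $D_j>0$. Pass to a subsequence along which $(\alpha_j-1,\beta_j)/D_j$ converges to a real unit vector $(\alpha',\beta')$. Then $h_j=(s_j-u_j)/D_j$ converges almost surely to $h=\alpha'u+\beta'v$. Each $h_j$ is a real linear combination of $u_j$ and $v_j$. So \eqref{eqn:first} gives
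\begin{align*}
\E\big[D_j^{-1}\chi(s_j,u_j)\,\Re(\overline{s_j}h_j)\big]=0.
\end{align*}
Since $||s_j|^2-|u_j|^2|\le D_j|h_j|(|s_j|+|u_j|)$, the integrand is bounded in absolute value by $2|h_j|^2\le2(|u_j|^2+|v_j|^2)$. It converges almost surely to $\Re(\overline uh)^2/|u|^2$, whose mean is $\alpha'^2+\beta'^2/2>0$. This contradicts dominated convergence.
\end{proof}

\subsection{Proof of Main Result}\label{sec:final}

Take $r_0$ and $\eps_2$ from Proposition~\ref{prop:contract}, then $\eps_1$ from Proposition~\ref{prop:init}, and $\eps_3$ from Proposition~\ref{prop:landscape}. Apply Theorem~\ref{thm:kernel} with $\eps=\min\{\eps_1,\eps_2,\eps_3\}$, and put $c_0=\min\{\eps_1,r_0/8\}$. The argument below applies to both the convolution and the coded diffraction matrix.

For (i), normalize $\|\mb x\|=1$. Proposition~\ref{prop:init} puts $\mb z^{(0)}$ within $r_0$ of $\mc X$. Since $\frac34r_0+2\nu\le r_0$, Proposition~\ref{prop:contract} keeps every iterate in this neighborhood. Iterating its bound gives $\dist(\mb z^{(r)},\mc X)\le(3/4)^rr_0+8\nu$.

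For (ii), the upper bound follows from \eqref{eqn:isometry}. For the lower bound we may assume $\|\mb z\|\le\|\mb x\|$, by symmetry. Let $\mb y=|\mb A\mb z|$, and define $\nu$ as in (i). If $\nu>c_0\|\mb x\|$, then $\dist(\mb z,\mc X)\le2\|\mb x\|\le2\nu/c_0$. Otherwise $\mb z\ne\mb 0$, and we can apply (i) twice to the same run of Algorithm 1. Viewing $\mb y$ as exact data for $\mb z$, the iterates approach the phase multiples of $\mb z$. Viewing it as noisy data for $\mb x$, their distance from $\mc X$ has upper limit at most $8\nu$. Hence $\dist(\mb z,\mc X)\le8\nu\le2\nu/c_0$.

For (iii), the function $t\mapsto t-2y_k^2\log(t+y_k^2)$ on $t\ge0$ is minimized at $t=y_k^2$. So the points of $\mc X$ minimize $f$. Rescaling $\mb x$ and $\mb z$ together changes $f$ only by a positive factor and an additive constant. The remaining claim is therefore Proposition~\ref{prop:landscape}. \qed

\appendix

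\section{Elementary Tools and Results}\label{app:tools}

The lemmas below are known in substance. We include proofs so that the parameters can be checked. The first is the uncertainty principle for mutually unbiased bases used in \cite{Ind}.

\begin{lemma}[Chirps]\label{lem:chirp}
Let $q$ be an odd prime and $G=\F_q^r$. For $\lambda\in\F_q$, let $Q_\lambda$ have symbol $\e(\lambda\,\xi\cdot\xi/q)$, and let $E_\lambda\subseteq G$ have at most $q^{(r-1)/2}$ elements. Then for every $u$,
\begin{align*}
\E_\lambda\|\one_{E_\lambda}Q_\lambda u\|_G^2\le2q^{-1/2}\|u\|_G^2.
\end{align*}
\end{lemma}

\begin{proof}
For $\lambda\ne\lambda'$, the matrix entries of $Q_\lambda Q_{\lambda'}^*=Q_{\lambda-\lambda'}$ are normalized Gauss sums, of modulus $q^{-r/2}$. Put $\Pi_\lambda=\one_{E_\lambda}Q_\lambda$. Bounding the operator norm by the Frobenius norm gives $\|\Pi_\lambda\Pi_{\lambda'}^*\|\le q^{-1/2}$. The operator $\sum_\lambda\Pi_\lambda^*\Pi_\lambda$ has the same norm as the block matrix $(\Pi_\lambda\Pi_{\lambda'}^*)_{\lambda,\lambda'}$. That norm is at most $1+(q-1)q^{-1/2}\le2\sqrt q$. Divide by $q$.
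\end{proof}

\begin{lemma}[List recovery, after \cite{GR,GUV}]\label{lem:list}
Let $1\le s\le r<q$ and $\eta\in(0,1]$, and let $\pi_w$ be as in \eqref{eqn:hash}. Suppose $H\subseteq\F_q^\times\times\F_q^s$ has density at most $(\eta/(4r^2))^{s+1}$. Then at most $q^s$ polynomials $t\in\F_q^r$ satisfy $\mathbb P_w[(w,\pi_w(t))\in H]>\eta$.
\end{lemma}

\begin{proof}
Let $D_0=\lceil\eta(q-1)/2\rceil$ and $D_1=\lceil\eta(q-1)/(2r^2)\rceil$. Then $D_0D_1^s>|H|$. So there is a nonzero polynomial $\Phi(X,Z_0,\dots,Z_{s-1})$ over $\F_q$ that vanishes on $H$, has degree less than $D_0$ in $X$, and has degree less than $D_1$ in each $Z_l$. If $t$ satisfies the condition of the lemma, then
\begin{align*}
\Phi\big(X,t(X),t(\gamma X),\dots,t(\gamma^{s-1}X)\big)
\end{align*}
has more than $\eta(q-1)$ roots. Its degree is at most $D_0-1+s(r-1)(D_1-1)<\eta(q-1)$. Hence it is the zero polynomial.

Let $\theta$ be a root of $X^{q-1}-\gamma$ in an extension field. Then $\theta^{q^l}=\gamma^l\theta$. So $\theta$ has $q-1$ distinct conjugates and degree $q-1$ over $\F_q$. Moreover $t(\gamma^l\theta)=t(\theta)^{q^l}$. It follows that $t(\theta)$ is a root of
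\begin{align*}
\Phi^*(Z)=\Phi\big(\theta,Z,Z^q,\dots,Z^{q^{s-1}}\big).
\end{align*}
Since $D_0\le q-1$, substituting $\theta$ for $X$ kills no nonzero coefficient. Since $D_1\le q$, distinct monomials in the $Z_l$ become distinct powers of $Z$, all with exponent below $q^s$. So $\Phi^*$ is nonzero and has fewer than $q^s$ roots. Finally, $t\mapsto t(\theta)$ is injective because $r\le q-1$.
\end{proof}

\begin{lemma}[Short progressions, after \cite{AIKPS}]\label{lem:progression}
For $\tau\in(0,1)$ there are an explicit list $\mc G$ of elements of $\Z_n$ and an integer $R$, with $|\mc G|,R\le C(\tau^{-1}\log n)^3$, such that every $F:\Z_n\to\C$ satisfies
\begin{align*}
\E_{g\in\mc G,\,k\in\Z_n}\big|\E_{j\in[R]}F(k-jg)-\E F\big|^2\le\tau\|F\|_{\Z_n}^2.
\end{align*}
\end{lemma}

\begin{proof}
Take the $N=\lceil2\tau^{-1}\log_2n\rceil$ smallest primes that do not divide $n$. The largest of them, $P$, is among the first $2N$ primes, so $P\le CN^2$. Let $\mc G$ list their inverses modulo $n$, and put $R=\lceil2P/\sqrt\tau\rceil$. By Parseval's identity, it suffices to show that
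\begin{align*}
\E_g|\E_j\e(jg\omega/n)|^2\le\tau\qquad\text{for every nonzero integer }\omega\in(-n/2,n/2].
\end{align*}
For one of the chosen primes $p$, let $t_p\in(-n/2,n/2]$ represent $\omega p^{-1}$ modulo $n$. If $|t_p|<n/(2P)$, then $|pt_p|<n/2$. In that case $pt_p=\omega$ as integers, so $p$ divides $\omega$. This happens for at most $\log_2n$ primes, a fraction at most $\tau/2$. For every other prime, summing the geometric series gives $|\E_j\e(jt_p/n)|\le n/(2R|t_p|)\le P/R\le\sqrt\tau/2$.
\end{proof}

\begin{lemma}[Discretized Gaussian]\label{lem:quantize}
For $\delta\in(0,1)$ there is an explicit list $\mc H$ of at most $C\delta^{-4}$ complex numbers with the following property. A uniform element $h$ of $\mc H$ satisfies $\E h=0$ and $\E|h|^2\le1$, and it can be coupled with a standard complex Gaussian $h'$ so that $\E|h-h'|^2\le\delta$.
\end{lemma}

\begin{proof}
Cut each of $\Re h'$ and $\Im h'$ into $B=\lceil(18/\delta)^2\rceil$ intervals of equal probability. Let $h$ be the conditional mean of $h'$ on the resulting $B^2$ cells. The first two claims are immediate.

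Let $X'$ be the variable $X=\Re h'$ clipped to $[-B^{1/4},B^{1/4}]$. Then $\E(X-X')^2\le B^{-1/2}\E X^4\le B^{-1/2}$. The oscillations of $X'$ on the $B$ intervals sum to at most $2B^{1/4}$. So $X'$ is within mean square $4B^{-1/2}$ of a function that is constant on each interval. Conditional expectation is the best such approximation to $X$, and hence $\E(X-\Re h)^2\le9B^{-1/2}$. The same bound holds for the imaginary part.
\end{proof}

\begin{lemma}[Test functions]\label{lem:test}
(a) Suppose $W_2(\mu_j,\mc N)\to0$. After passing to a subsequence, there are $\mb\xi_j\sim\mu_j$ and $\mb\xi\sim\mc N$ on one probability space such that $\mb\xi_j\to\mb\xi$ almost surely and $\E\sup_j\|\mb\xi_j\|^2<\infty$.

(b) Let $F:\C^2\to\mathbb R$ be Borel, continuous almost everywhere, and bounded in absolute value by a multiple of $\|\cdot\|^2$. Then the supremum of $|\int F\,d\mu-\int F\,d\mc N|$ over all $\mu$ with $W_2(\mu,\mc N)\le\eps$ tends to zero as $\eps\to0$.
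\end{lemma}

\begin{proof}
For (a), choose a subsequence with summable distances. Draw $\mb\xi$, and then draw each $\mb\xi_j$ conditionally on $\mb\xi$ according to an optimal coupling. The sum $\sum_j\|\mb\xi_j-\mb\xi\|$ is square integrable, which gives both claims. If (b) failed along some sequence $\mu_j$, then (a) and dominated convergence would give a contradiction.
\end{proof}

\end{document}
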